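# Tracking Adversarial Targets by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbasi-Yadkori, Bartlett and Kanade (2014) showed that their FTL-MDP algorithm has regret $O(\log^2 T)$ for linear quadratic tracking of an adversarial target. We give a short proof based on one identity, which writes the loss as a squared distance plus a potential difference. The identity shows that FTL-MDP computes a running average, and it also drives the regret analysis. The resulting bound is $O(\log T)$ at every horizon, with polynomial constants, which answers a question left open in that paper.

## 1. Introduction

A camera on a motorized mount has to keep a bird in the frame. The mechanics of the mount are known, but nothing is known about where the bird will fly. A naive strategy is to pretend that the bird will sit forever at the average of its past positions, and to steer accordingly. We show that the FTL-MDP algorithm of Abbasi-Yadkori et al. (2014), henceforth ABK, is this strategy, and that its analysis then takes only a few steps.

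The dynamics and losses are

$$x_{t+1}=Ax_t+Ba_t,\qquad \ell_t(x,a)=(x-g_t)^\top Q(x-g_t)+a^\top a,$$

with states $x_t\in\mathbb R^n$, actions $a_t\in\mathbb R^d$, and $x_1=0$. The learner knows $A$, $B$ and $Q\succ0$. The targets are arbitrary subject to $\|g_t\|\le G$, and $g_t$ is revealed after $a_t$ is chosen.

Write $\pi=(K,c)$ for the policy $\pi(x)=-Kx+c$, and $x_t^\pi$ for its trajectory from $x_1^\pi=0$. For $\rho\in(0,1)$, the comparison class and the regret are

$$\Pi=\{(K,c):\ \|A-BK\|\le\rho,\ \|K\|\le K',\ \|c\|\le C'\},$$

$$R_T=\sup_{g_1,\dots,g_T}\ \sup_{\pi\in\Pi}\ \sum_{t=1}^T\big(\ell_t(x_t,a_t)-\ell_t(x^\pi_t,\pi(x^\pi_t))\big).$$

The main result of ABK, their Theorem 5, states that FTL-MDP has $R_T=O(\log^2T)$, with constants polynomial in the problem parameters. Their proof adapts the method of Even-Dar et al. (2009) and uses ten lemmas and a general regret theorem for Follow the Leader. It describes the value functions by matrix equations, bounds the policies through a recursion, compares the state with a moving limit state, and verifies that the value functions are bounded and Lipschitz.

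We replace these steps with one identity (Lemma 2), followed by three short estimates. We never need to bound the learner's states, actions or value functions. The only result we import is the classical existence theorem for the Riccati equation.

We know of no other proof of ABK's theorem, since later work concerns other algorithms. The closest in spirit is that of Foster and Simchowitz (2020), who obtain $O(\log^3T)$ regret under adversarial disturbances and extend their method to moving targets. They observe that building the Riccati gain into the policy turns control into squared-loss prediction. The points they predict depend on the future, which calls for truncation and learning with delays. Ours depend only on the current target. Xu (2026) obtains $O(nd\log T)$ regret against linear feedback for strongly convex costs, using a cover of the gains that need not be efficient. Hebbar and Langbort (2025) and Hebbar et al. (2026) obtain $O(\sqrt T)$ regret against steady states for convex costs.

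Our tools are familiar. Completing the square with the Riccati equation is classical, and explicit solutions of the Bellman equation for tracking appear, for example, in Li et al. (2019). Modifying a loss by a potential difference is known as reward shaping (Ng et al., 1999) or cost rotation (Diehl et al., 2011). Our contribution is to use one such identity both to determine what FTL-MDP plays and to bound its regret.

## 2. Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a positive definite matrix $M$, we write $\|v\|_M^2=v^\top Mv$, and $\lambda_{\min}(M)$ is its least eigenvalue.

## 3. Tracking by Averaging

We work under the hypothesis of ABK's theorem.

**Assumption A1.** $(A,B)$ is controllable and $(A,Q^{1/2})$ is observable.

Under A1 there is a unique $S\succ0$ such that

$$S=Q+A^\top SA-K_*^\top WK_*,\quad\text{where}\quad W=I+B^\top SB,\quad K_*=W^{-1}B^\top SA, \tag{1}$$

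and $F=A-BK_*$ has spectral radius less than one (Bertsekas, 2001, Vol. I, Section 4.1). Set

$$\Gamma=\sum_{k\ge0}\|F^k\|,\qquad N=(I-F)^{-1},\qquad D=W^{-1}B^\top N^\top Q,\qquad y_t=Dg_t .$$

Then $1\le\Gamma<\infty$ and $\|N\|\le\Gamma$.

Figure 1 recalls the algorithm. A *value function* of a policy $\pi$ for the loss $\ell_t$ is a continuous function $V$ that satisfies, for some scalar $\lambda$ and all $x,a$,

$$\lambda+V(x,a)=\ell_t(x,a)+V(x',\pi(x')),\qquad x'=Ax+Ba. \tag{2}$$

ABK use the quadratic solution. We will see that the choice makes no difference.

> Start with $x_1=0$ and $\pi_1=(K_*,0)$. For $t=1,2,\dots$:
>
> 1. Play $a_t=\pi_t(x_t)$ and observe $g_t$.
> 2. Find a value function $V_t$ of $\pi_t$ for the loss $\ell_t$.
> 3. Set $\pi_{t+1}(x)=\operatorname{argmin}_a\sum_{s=1}^tV_s(x,a)$.

*Figure 1. The FTL-MDP algorithm of ABK.*

**Lemma 1.** *FTL-MDP plays $\pi_t=(K_*,c_t)$, where $c_1=0$ and $c_{t+1}=\frac1t\sum_{s=1}^ty_s$.*

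This follows from the identity on which the whole argument rests.

**Lemma 2.** *Define*

$$f_t(u)=\|u-y_t\|_W^2-\|y_t\|_W^2+\|g_t\|_Q^2,\qquad h_t(x)=\|x\|_S^2-2g_t^\top QNx .$$

*For all $x$ and $a$, with $x'=Ax+Ba$,*

$$\ell_t(x,a)=f_t(a+K_*x)+h_t(x)-h_t(x'). \tag{3}$$

*Proof.* Let $u=a+K_*x$. Expanding $\|u\|_W^2$ with (1) gives

$$\|x\|_Q^2+\|a\|^2=\|u\|_W^2+\|x\|_S^2-\|x'\|_S^2 .$$

Since $x'=Fx+Bu$, we have $x=NBu+N(x-x')$, and so

$$g_t^\top Qx=y_t^\top Wu+g_t^\top QN(x-x').$$

Subtract twice the second equation from the first, and add $\|g_t\|_Q^2$. □

*Proof of Lemma 1.* Consider any policy $\pi=(K_*,c)$, and let

$$V(x,a)=f_t(a+K_*x)+h_t(x). \tag{4}$$

Then $V(x',\pi(x'))=f_t(c)+h_t(x')$, so (3) says that $V$ solves (2) with $\lambda=f_t(c)$.

Any other value function differs from $V$ by a constant. Indeed, start from any pair $(x,a)$ and then follow $\pi$. By (2), the difference of the two functions changes by a fixed amount at each step. All these trajectories converge to one point, because $F$ is stable. By continuity the fixed amount is zero, and the difference everywhere equals its value at that point.

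Now suppose that $\pi_1,\dots,\pi_t$ have gain $K_*$. By (4), $\pi_{t+1}(x)$ minimizes $\sum_{s\le t}\|a+K_*x-y_s\|_W^2$ over $a$. Hence $\pi_{t+1}(x)=-K_*x+\frac1t\sum_{s\le t}y_s$, and induction completes the proof. □

We can now state the regret bound.

**Theorem 3.** *Let $X=\|B\|C'/(1-\rho)$ and $L=2\|Q\|(X+G)+2K'(K'X+C')$. Under A1, for every $T\ge1$, FTL-MDP satisfies*

$$R_T\le 8\,G^2\|Q\|^2\|B\|^2\,\Gamma^3\,(1+\log T)+\frac{LX}{1-\rho}.$$

ABK take $\rho$ to satisfy $\|F\|\le\rho$, so that $\Gamma\le1/(1-\rho)$. Theorem 3 therefore implies their Theorem 5, as well as the finite-time $O(\log T)$ bound with polynomial constants that they pose as an open problem. Section 5 shows that the constants remain polynomial without the condition $\|F\|\le\rho$.

## 4. Analysis

Let $Y=G\|Q\|\|B\|\Gamma$. Since $W\succeq I$, we have $\|y_t\|_W=\|W^{-1/2}B^\top N^\top Qg_t\|\le Y$. By Lemma 1, $\|c_t\|_W\le Y$ as well, and

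$$c_{t+1}-c_t=\frac{y_t-c_t}{t},\qquad \|y_t-c_t\|\le\|y_t-c_t\|_W\le2Y. \tag{5}$$

Fix the targets and a competitor $\pi=(K,c)\in\Pi$. Its equilibrium is $\bar x=(I-A+BK)^{-1}Bc$, with action $\bar a=\pi(\bar x)$. Put $\bar u=\bar a+K_*\bar x$. Because $A\bar x+B\bar a=\bar x$, the potentials in (3) cancel, and $\ell_t(\bar x,\bar a)=f_t(\bar u)$. For the learner, $a_t+K_*x_t=c_t$. By (3), the regret against $\pi$ is therefore $\alpha_T+\beta_T+\gamma_T$, where

$$\begin{aligned}
\alpha_T&=\sum_{t=1}^T\big(h_t(x_t)-h_t(x_{t+1})\big),\\
\beta_T&=\sum_{t=1}^T\big(f_t(c_t)-f_t(\bar u)\big),\\
\gamma_T&=\sum_{t=1}^T\big(\ell_t(\bar x,\bar a)-\ell_t(x_t^\pi,\pi(x_t^\pi))\big).
\end{aligned}$$

This is the decomposition used by ABK, with its first two terms now explicit.

### 4.1. Bounding $\alpha_T$

The quadratic part of $h_t$ telescopes, and $x_1=0$, so

$$\alpha_T=-\|x_{T+1}\|_S^2+2\sum_{t=1}^Tg_t^\top QN(x_{t+1}-x_t)\le2G\|Q\|\Gamma\sum_{t=1}^T\|x_{t+1}-x_t\| .$$

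Taking differences in $x_{t+1}=Fx_t+Bc_t$, and using $x_2=x_1$, gives

$$x_{t+1}-x_t=\sum_{s<t}F^{t-1-s}B(c_{s+1}-c_s).$$

Take norms and sum over $t$ first. By (5), the index $s$ contributes at most $\Gamma\|B\|\cdot2Y/s$ in total. Hence

$$\alpha_T\le4\Gamma Y^2(1+\log T). \tag{6}$$

### 4.2. Bounding $\beta_T$

This is the regret of a running average under squared loss, and we use the usual calculation for step size $1/t$ (compare Hazan et al., 2007). Let $e_t=c_t-\bar u$ and $v_t=y_t-c_t$, so that $e_{t+1}=e_t+v_t/t$. Then

$$f_t(c_t)-f_t(\bar u)=-\|e_t\|_W^2-2e_t^\top Wv_t=(t-1)\|e_t\|_W^2-t\|e_{t+1}\|_W^2+\frac{\|v_t\|_W^2}{t}.$$

The first two terms on the right telescope to $-T\|e_{T+1}\|_W^2\le0$. By (5),

$$\beta_T\le4Y^2(1+\log T). \tag{7}$$

### 4.3. Bounding $\gamma_T$

Here we follow ABK, shortening their estimate by convexity as in Hebbar and Langbort (2025). We have $\|\bar x\|\le X$ and $\bar x-x_t^\pi=(A-BK)^{t-1}\bar x$. The function $x\mapsto\ell_t(x,\pi(x))$ is convex. Its gradient at $\bar x$ is $2Q(\bar x-g_t)-2K^\top\bar a$, which has norm at most $L$. Hence

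$$\gamma_T\le\sum_{t=1}^TL\|\bar x-x_t^\pi\|\le\frac{LX}{1-\rho}. \tag{8}$$

### 4.4. Putting Everything Together

*Proof of Theorem 3.* Add (6), (7) and (8), use $1+\Gamma\le2\Gamma$, and substitute the value of $Y$. □

**Remark 4.** The second logarithm disappears because Section 4.1 sums over $t$ before estimating. This exchange of sums is standard (see, for example, Karapetyan et al., 2023), and it would also sharpen ABK's Lemma 8. The shortening of the proof comes from (3).

**Remark 5.** Lemma 1 disagrees with equation (13) in ABK's appendix, where $c_t$ also depends on the average of the earlier $c_s$. That equation comes from matching terms in two expressions for $\lambda$, and the quadratic term $-2c_t^\top K_*NBc_t$ is assigned there to the linear part. For the algorithm as they define it, (4) shows that $V_t$ does not depend on $c_t$, so the extra dependence is absent.

**Remark 6.** The order $\log T$ is exact for FTL-MDP whenever $G>0$ and $\Pi\ne\emptyset$. Since $B\neq0$ by A1, there is a $g$ with $\|g\|\le G$ and $Dg\ne0$. Let $g_t=\pm g$ with independent fair signs. A policy $(K,0)\in\Pi$ stays at the origin and pays $\|g\|_Q^2$ per round. The pair $(x_t,a_t)$ is independent of $g_t$, so

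$$R_T\ge\sum_{t=1}^T\mathbb E\big[\|x_t\|_Q^2+\|a_t\|^2\big]\ge\mu\sum_{t=2}^T\mathbb E\|c_t\|^2=\mu\|Dg\|^2\sum_{t=2}^T\frac1{t-1}\ge\mu\|Dg\|^2\log T .$$

Here $\mu>0$ is any constant with $\|x\|_Q^2+\|a\|^2\ge\mu\|a+K_*x\|^2$ for all $x,a$. One exists because $Q\succ0$.

## 5. Closed Loops That Are Not Contractions

ABK present $\|F\|\le\rho<1$ as a consequence of A1, but A1 controls only the spectral radius. For example, take

$$A=\begin{pmatrix}0&4\\0&0\end{pmatrix},\qquad B=Q=I .$$

Then $S=\operatorname{diag}(1,9)$ and $F=A/2$, so $\|F\|=2$, although $\Pi$ contains $(A,0)$ when $K'\ge4$.

Theorem 3 already applies to such systems. Its constants are still polynomial in ABK's parameters, which include $\|S\|$ and $1/\lambda_{\min}(P_*)$. Here $P_*\succ0$ is the matrix of the quadratic part of the value function. By (4), that part is $\|x\|_S^2+\|a+K_*x\|_W^2$.

**Proposition 7.** *Suppose that A1 holds and $\Pi\ne\emptyset$. Then $\Gamma\le2m^2$, where*

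$$m=\frac{(\|Q\|+K'^2)\,\|S\|}{(1-\rho)^2\,\lambda_{\min}(P_*)^2}.$$

Appendix A gives the proof. The proposition is not needed when $\|F\|\le\rho$, the case treated by ABK's argument.

## 6. Conclusions and Future Work

Up to a potential difference and a constant, the tracking loss is a squared distance in the variable $a+K_*x$. It follows that FTL-MDP is a running average, and that its regret is $\Theta(\log T)$.

The argument relies on $A$, $B$ and $Q$ being fixed, because the quadratic part of the potential must telescope. It does not address ABK's separate result on adversarial transition matrices, which concerns a different algorithm. It would be interesting to find an equally direct analysis when $Q$ varies with time, and to determine the best dependence of the regret on $\Gamma$.

## A. Proofs

*Proof of Proposition 7.* Equation (1) gives $K_*=B^\top SF$ and $S=Q+A^\top SF$. Hence, for every $K$,

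$$S=Q+K^\top K_*+(A-BK)^\top SF. \tag{9}$$

Fix $z\in\mathbb R^n$, and let $z_k=F^kz$ and $r_k=(\|z_k\|_Q^2+\|K_*z_k\|^2)^{1/2}$. With $K=K_*$, (9) gives $r_k^2=\|z_k\|_S^2-\|z_{k+1}\|_S^2$, so $\sum_{k\ge0}r_k^2=\|z\|_S^2$.

With $K$ the gain of a policy in $\Pi$, (9) and the Cauchy–Schwarz inequality give

$$\|Sz_k\|\le(\|Q\|+K'^2)^{1/2}\,r_k+\rho\|Sz_{k+1}\| .$$

These sequences are square-summable because $F$ is stable. The triangle inequality in $\ell^2$ yields

$$(1-\rho)^2\sum_{k\ge0}\|Sz_k\|^2\le(\|Q\|+K'^2)\|z\|_S^2 .$$

Evaluating the form $P_*$ at $(x,-K_*x)$ shows that $\lambda_{\min}(S)\ge\lambda_{\min}(P_*)$. Therefore $\sum_{k\ge0}\|F^kz\|^2\le m\|z\|^2$ for every $z$, and in particular $m\ge1$.

Applied to $z_k$, this says that the tail $E_k=\sum_{j\ge k}\|z_j\|^2$ is at most $m\|z_k\|^2$. Thus $E_{k+1}=E_k-\|z_k\|^2\le(1-1/m)E_k$, and

$$\|F^kz\|^2\le E_k\le m(1-1/m)^k\|z\|^2 .$$

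It follows that $\|F^k\|\le\sqrt m\,\big(1-\tfrac1{2m}\big)^k$. Summing over $k$ gives $\Gamma\le2m^{3/2}\le2m^2$. □
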